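# A Volume Argument for the Model Size of Learned Database Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model can replace a database operation only if it has enough bits to be accurate on every dataset. Zeighami and Shahabi (2024) quantified this requirement for indexing, cardinality estimation and range-sum estimation. Their average-case analysis uses explicit packings, coverings and fourteen auxiliary lemmas. In this paper, we obtain all of their average-case lower bounds from one short lemma: an accurate model determines each sorted column of the data up to a small $\ell_1$ ball, and these balls must cover a simplex. Comparing volumes gives their bounds with their constants. For fixed error and dimensionality, it also raises them from about $\sqrt n$ to $\Omega(n)$ bits for $n$ records. The upper bounds, the extension to other query distributions and the worst-case bounds each take a paragraph or two. The worst-case bounds need a rounding correction, which we show is unavoidable.

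## 1 Introduction

Learned database operations answer queries from a model that is trained on the data and then consulted in its place. The model may predict the position of a key in a sorted array (indexing), the number of records in a box (cardinality estimation), or the total of an attribute over those records (range-sum estimation). A system that promises error at most $\epsilon$ on all datasets must reserve enough space for the model. The main result of Zeighami and Shahabi (2024), henceforth ZS, is a table of lower bounds on this space.

The difficult entries of that table concern error averaged over queries. ZS construct many datasets and argue that every two of them have well-separated answers. This requires controlling cancellation between records, which is delicate in several dimensions. Our argument reads an approximate dataset off the model instead.

### 1.1 Our Results

Table 1 lists our lower bounds. In the average-case columns, $k$ is any integer from $1$ to $n$. The choice $k=\lceil\sqrt n\rceil$ yields the bounds of ZS (Corollary 1).

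| Operation | Worst-case error | Average error (uniform) | Average error (arbitrary dist.) |
|---|---|---|---|
| Indexing | $m\log(1+\frac um)$ | $\lfloor\frac nk\rfloor\log\frac{k}{2\epsilon}$ | As for uniform, if continuous |
| Cardinality and range-sum | $m\log(1+\frac{u^d}m)$ | $d\lfloor\frac nk\rfloor\log\frac{k}{4^{d+1}\epsilon}$ | No bound possible |

*Table 1: Bits needed for $n$ records, dimensionality $d$, error $\epsilon$ and grid spacing $1/u$. Here $m=\lfloor n/(\lfloor2\epsilon\rfloor+1)\rfloor$. Logarithms are binary.*

We also prove their upper bounds. For fixed $\epsilon$ and $d$, a constant $k$ closes the gap they left for indexing, and narrows it to $O(\log n)$ for the other two operations.

### 1.2 Discussion

The main simplification is in the average-case lower bounds, proved in Secs. B.4.1 and B.4.2. We keep three ideas from ZS: repeating each record $k$ times, treating counts as sums of unit weights, and rounding to a grid for the upper bounds. Our worst-case proof uses their construction, which was already simple.

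We recover Theorems 1–5 and Corollary 1 of ZS with two corrections. In their Theorem 1, the ratio $n/(2\epsilon+1)$ must be rounded down. In their Theorem 3(i) and Corollary 1, the range of $\epsilon$ must be reduced when $n=1$. Appendix A gives counterexamples to the uncorrected statements. It also describes a gap in their packing argument for $d\ge2$, which our proof avoids.

## 2 Preliminaries

**Setup.** A dataset $D$ has $n$ records with entries in $[0,1]$.

*Indexing.* There is one column, so $d=1$. The answer to $t\in[0,1]$ is the rank $r_D(t)=\#\{i:D_i\le t\}$.

*Cardinality Estimation.* There are $d$ columns. A query is a box $q=\prod_{j=1}^d[a_j,b_j]$, and $c_D(q)$ counts the records in it. Each pair $(a_j,b_j)$ ranges over the unit-area parallelogram
$$P=\{(a,b):0\le b\le1,\ b-1\le a\le b\}.$$
This is the query space of ZS, with the same measure, written in terms of endpoints. Under the uniform distribution on $P$, each endpoint has density at most $1$.

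*Range-Sum Estimation.* An additional column holds weights. The answer $s_D(q)$ is the total weight of the records whose first $d$ entries lie in $q$.

**The Model Size Problem.** As in ZS, a scheme of size $\sigma$ maps each dataset to a string $\theta\in\{0,1\}^\sigma$ and answers queries by a function $\hat f(\cdot;\theta)$. Computation is unrestricted. For $f\in\{r,c,s\}$, the *required model size* is the least $\sigma$ for which some scheme has $\|\hat f(\cdot;\theta)-f_D\|\le\epsilon$ on every $D$. We write

- $\Sigma_f^1$ for the 1-norm, the mean error over uniform queries;
- $\Sigma_f^\mu$ for the mean error over queries drawn from $\mu$;
- $\Sigma_f^\infty$ for the maximum error, with data entries restricted to $\{0,\frac1u,\dots,1\}$.

Unit weights turn sums into counts. Hence $\Sigma_s\ge\Sigma_c$ in each norm.

## 3 Bounds on Model Size for Database Operations

We state the results for each error scenario in turn. The proofs are in Appendix B.

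### 3.1 Bounds for Worst-Case Error

**Theorem 1.** *Let $0\le\epsilon<n/2$ and $m=\lfloor n/(\lfloor2\epsilon\rfloor+1)\rfloor$. For $f\in\{r,c,s\}$,*
$$\Sigma_f^\infty\ge m\log\Big(1+\frac{u^d}{m}\Big).$$

ZS state this with $x=n/(2\epsilon+1)$ in place of $m$. The right side increases with $m$, and $m\ge\lfloor x\rfloor$. So their formula holds as printed when $x$ is an integer, and with $x$ rounded down otherwise. Letting $u\to\infty$ shows that no finite size suffices for real-valued data.

### 3.2 Bounds for Average-Case Error with Uniform Distribution

#### 3.2.1 Learned Indexing

**Theorem 2.** *For every $\epsilon>0$ and integer $1\le k\le n$,*
$$\Sigma_r^1\ge\Big\lfloor\frac nk\Big\rfloor\log\frac k{2\epsilon}.$$

In particular, $\Sigma_r^1\ge\lfloor n/\lceil4\epsilon\rceil\rfloor$. An index with fixed average error therefore needs a constant number of bits per record.

#### 3.2.2 Learned Cardinality and Range-Sum Estimation

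**Theorem 3.** *For every $\epsilon>0$ and integer $1\le k\le n$,*
$$\Sigma_s^1\ge\Sigma_c^1\ge d\Big\lfloor\frac nk\Big\rfloor\log\frac k{4^{d+1}\epsilon}.$$

The factor $d$ appears because one cardinality estimator serves as an index for all $d$ columns.

#### 3.2.3 Upper Bounds and Comparison

**Theorem 4.** *Let $w$ be the number of columns, so $w=1,d,d+1$ for $f=r,c,s$ respectively. For $\epsilon>0$ and $L=\lceil nw/\epsilon\rceil$,*
$$\Sigma_f^1\le n\log\Big(e+\frac{e(L^w-1)}n\Big).$$

Theorems 2–4 and Corollary 1 of ZS now follow by substitution.

**Corollary 1.**

*(i) For $0<\epsilon\le\sqrt n/2$,*
$$\Sigma_r^1\ge(\sqrt n-2)\log\Big(1+\frac1{2\epsilon}-\frac1{\sqrt n}\Big).$$

*(ii) For $0<\epsilon\le\sqrt n/4^d$, with $\epsilon\le4^{-d-1}$ if $n=1$,*
$$\Sigma_s^1\ge\Sigma_c^1\ge(\sqrt n-2)\log\Big(1+\frac{\sqrt n^{\,d-1}}{4^{d(d+1)}\epsilon^d}-\frac1{\sqrt n}\Big).$$

*(iii) For $0<\epsilon\le n$, we have $\Sigma_r^1\le n\log(e+\frac e\epsilon+\frac en)$ and, for $f\in\{c,s\}$,*
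$$\Sigma_f^1\le n\log\Big(e\Big(\frac{2(w+1)}\epsilon\Big)^wn^{w-1}+e-\frac en\Big).$$

### 3.3 Bounds for Average-Case Error with Arbitrary Distribution

**Theorem 5.** *For every continuous probability measure $\mu$ on $[0,1]$, we have $\Sigma_r^\mu=\Sigma_r^1$.*

Together with Corollary 1, this gives both parts of Theorem 5 of ZS. As they observe, the other two operations admit no lower bound valid for all distributions. Indeed, if the query is a single uniformly random point, its answer is almost surely $0$ on every dataset.

## 4 Related Work

The closest work is ZS, and we know of no other proof of their bounds. Croquevielle et al. (2026) bound the query time of piecewise learned indexes in terms of the number of pieces. Their results concern particular model classes, whereas the bounds here apply to all encodings. Wei and Yi (2018) give tight space bounds for two-dimensional range counting on an $n\times n$ grid under worst-case error.

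Our tools are classical. Bounding covering numbers by volume is standard (Kolmogorov and Tikhomirov, 1959). Lossy compression of point patterns has been studied in rate-distortion theory (Rubin, 1974; Koliander et al., 2018). Closest in spirit is the sphere-covering treatment of Poisson processes and of $\ell_1$ distortion by Shen et al. (2021). Inequality (2) below adapts the identity between the $L_1$ distance of distribution functions and that of their quantiles (Vallender, 1974; Lemma 3 of ZS) to estimates that need not be monotone.

Bounded monotone functions are known to have $L_1$ entropy of order $1/\eta$ at accuracy $\eta$; see Birman and Solomjak (1967), and Blei et al. (2007) for distribution functions in several variables. The order $n/\epsilon$ in Theorem 2 is what this theory suggests. Our proofs do not use these results.

## 5 Conclusion

We derived the average-case lower bounds for three learned database operations from one comparison of volumes. For fixed error, the required model size for indexing is $\Theta(n)$ under every continuous query distribution. For cardinality and range-sum estimation with uniform queries in fixed dimension, our bounds leave a logarithmic gap.

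## A Discussion

This appendix justifies the remarks on ZS in Sec. 1.2. None of it is used in the proofs.

**Rounding in the worst case.** Take $n=12$, $\epsilon=5$ and $d=1$. Theorem 1 of ZS asserts that $\frac{12}{11}\log u-O(1)$ bits are needed. We answer range-sum queries with $\log u+\log\log u+O(1)$ bits. Counts and ranks are special cases, so all three parts of the unrounded statement fail for large $u$.

If the total weight is at most $10$, always answer $5$. Otherwise, scale the keys to integers and let $p_1,\dots,p_4$ be the 2nd, 5th, 8th and 11th smallest. We store a test that accepts all intervals containing $[p_1,p_4]$, and only intervals containing some $[p_i,p_{i+1}]$. An accepted interval misses at most eight records, so its sum lies in $[2,12]$ and we answer $7$. A rejected interval misses at least two, so its sum lies in $[0,10]$ and we answer $5$. The test is chosen as follows.

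- If $p_3-p_2\le p_4-p_3$, choose $t\in\{0,1,2,4,8,\dots\}$ between $p_3-p_2$ and $2(p_3-p_2)$. Accept the intervals containing $[p_2,p_2+t]$. The case $p_3-p_2\le p_2-p_1$ is symmetric.
- Otherwise, put $\ell=p_4-p_1$. The middle gap is the largest, so $[p_2,p_3]$ contains a multiple $z$ of $\lceil\ell/3\rceil$. Accept the intervals of length at least $\ell$ that contain $z$. Each contains $[p_1,z]$ or $[z,p_4]$.

There are $O(u\log u)$ tests of the first kind and at most $\sum_{\ell\le u}(3u/\ell+1)=O(u\log u)$ of the second, which gives the claimed size.

**A single record.** For $n=d=1$ and $\epsilon=\frac14$, the bound in Theorem 3(i) of ZS is a product of two negative numbers and equals $2$. However, one bit suffices. A query contains $[\alpha,\beta]$ with probability $A(\alpha,\beta)=\alpha(1-\beta)+(1-\beta)^2/2$. On the record $x$, the indicator of this event has error
$$A(x,x)+A(\alpha,\beta)-2A(\min\{x,\alpha\},\max\{x,\beta\}).$$
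Use $[0,0.25]$ for $x\le0.3$ and $[0.3,0.58]$ otherwise. The resulting piecewise quadratic errors are below $0.247$ and $0.241$, respectively.

**Packing in several dimensions.** The proof of Theorem 3(i) of ZS claims that distinct datasets on a grid of spacing $h$, with records repeated $k$ times, are at distance $\Omega(4^{-d}kh)$. For $d=2$, replace the points $(0,0),(h,h)$ by $(0,h),(h,0)$. The difference of the cardinality functions is
$$k\prod_{j=1}^2\big(\mathbf 1[a_j\le0\le b_j]-\mathbf 1[a_j\le h\le b_j]\big),$$
which has 1-norm at most $4kh^2$. The claimed separation therefore fails for small $h$. Corollary 1 shows that the bound itself survives.

## B Proofs

### B.1 Intuition

The graph of a rank function is a staircase. The $i$-th smallest key is the area above the staircase in the strip between heights $i-1$ and $i$. Measuring the same areas above the graph of a model gives estimates of the keys. The strips are disjoint, so the total error of these estimates is at most the area between the two graphs. Each model can thus serve only the sorted arrays in one small $\ell_1$ ball.

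For box queries, we shrink the data into a corner of the cube. A fraction of the boxes, depending only on $d$, then act as rank queries on any chosen column.

### B.2 Background

Let $\Delta=\{x\in\mathbb R^m:0\le x_1\le\dots\le x_m\le1\}$, a set of positive volume. The map $x\mapsto(x_1,x_2-x_1,\dots,x_m-x_{m-1})$ has determinant $1$. It sends $\Delta$ onto the part of the unit $\ell_1$ ball in one of the $2^m$ orthants. Hence
$$\operatorname{vol}(\ell_1\text{ ball of radius }R)=(2R)^m\operatorname{vol}(\Delta).\tag{1}$$

### B.3 Results with $\infty$-Norm

*Proof of Theorem 1.* It suffices to treat ranks and counts. Put $k=\lfloor2\epsilon\rfloor+1$. Take any multiset of $m$ grid points, repeat each point $k$ times, and add $n-km$ copies of $(1,\dots,1)$. After subtracting the known contribution of this padding, every true answer is a multiple of $k$. Since $\epsilon<k/2$, rounding the model's answer recovers it exactly. Exact ranks or counts determine the multiset, so
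$$2^\sigma\ge\binom{m+(u+1)^d-1}{m}\ge\binom{m+u^d}m\ge\Big(1+\frac{u^d}m\Big)^m.\qquad\blacksquare$$

### B.4 Results with 1-Norm

#### B.4.1 Proof of Theorem 2

Theorem 2 is the case $d=1$, $\delta=\epsilon$ of the following lemma. We write $X^j$ for the $j$-th column of $X$.

**Lemma 1.** *Let $\delta>0$. Suppose each $X\in[0,1]^{n\times d}$ is assigned a $\sigma$-bit string, and the string determines functions $g_1,\dots,g_d$ with $\|g_j-r_{X^j}\|_1\le\delta$ for all $j$. Then $\sigma\ge d\lfloor n/k\rfloor\log\frac k{2\delta}$ for every integer $1\le k\le n$.*

*Proof.* Put $m=\lfloor n/k\rfloor$. For $1\le i\le m$ and an integrable function $g$ on $[0,1]$, define
$$\phi_i(v)=\text{length of }[i-1,i]\cap[v,\infty),\qquad y_i(g)=\int_0^1\phi_i(g(t))\,dt.$$
The intervals $[i-1,i]$ do not overlap, so $\sum_i|\phi_i(v)-\phi_i(v')|\le|v-v'|$. For $x\in\Delta$, the value $\phi_i(r_x(t))$ is $1$ when $t<x_i$ and $0$ otherwise, so $y_i(r_x)=x_i$. Integrating the inequality gives
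$$\|x-y(g)\|_1\le\|r_x-g\|_1.\tag{2}$$

Given $(x^1,\dots,x^d)\in\Delta^d$, let column $X^j$ consist of $k$ copies of each entry of $x^j$, followed by $n-km$ ones. Then $r_{X^j}=k\,r_{x^j}$ on $[0,1)$. By (2), $x^j$ lies within $\ell_1$ distance $\delta/k$ of $y(g_j/k)$, a point determined by the string. Thus $\Delta^d$ is covered by at most $2^\sigma$ products of $d$ balls of radius $\delta/k$. By (1),
$$2^\sigma(2\delta/k)^{md}\ge1.\qquad\blacksquare$$

#### B.4.2 Proof of Theorem 3

Given $X\in[0,1]^{n\times d}$, train the cardinality estimator $\hat f$ on $D=X/4$. Let $E_j$ be the set of queries with
$$(a_j,b_j)\in[-\tfrac12,0]\times[0,\tfrac14],\qquad a_l\le0\ \text{ and }\ b_l\ge\tfrac14\quad\text{for all }l\ne j.$$
The first condition defines a rectangle in $P$ of area $\frac18$. Each of the others defines a triangle in $P$ of area $\frac9{32}>\frac14$. So a uniform query has $\Pr(E_j)\ge1/(2\cdot4^d)$.

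Conditioned on $E_j$, the variable $t=4b_j$ is uniform on $[0,1]$. Only the endpoint $b_j$ can exclude a record, so $c_D(q)=r_{X^j}(t)$. Let $g_j(t)$ be the average of $\hat f$ over the queries in $E_j$ with $4b_j=t$. This function depends only on the model. By the triangle inequality for averages,
$$\|g_j-r_{X^j}\|_1\le\mathbb E\big[\,|\hat f-c_D|\ \big|\ E_j\big]\le\frac{\epsilon}{\Pr(E_j)}\le2\cdot4^d\epsilon.$$
Apply Lemma 1 with $\delta=2\cdot4^d\epsilon$. $\blacksquare$

#### B.4.3 Proof of Theorem 4

Divide $[0,1]$ into $L$ equal cells. Move the $nw$ entries to the midpoints of their cells, one at a time. Moving a weight by $h$ changes every answer by at most $h$. Moving any other entry by $h$ changes an answer by at most $1$, and only if a query endpoint lies between the old and new positions. That event has probability at most $2h$. Since $h\le\frac1{2L}$, the total error is at most $nw/L\le\epsilon$.

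Store the resulting multiset of records. The two equal terms of degrees $n-1$ and $n$ in the series for $e^n$ show that $n!\ge2(n/e)^n$. So the number of multisets is
$$N=\binom{L^w+n-1}n\le\frac{(L^w+n-1)^n}{n!}\le\frac12\Big(e+\frac{e(L^w-1)}n\Big)^n,$$
and $\lceil\log N\rceil\le\log(2N)$ bits suffice. $\blacksquare$

#### B.4.4 Proof of Corollary 1

Put $T=\sqrt n/(2\epsilon)$ in (i) and $T=(\sqrt n/(4^{d+1}\epsilon))^d$ in (ii). Both claimed bounds equal
$$B=(\sqrt n-2)\log\Big(1+\frac{T-1}{\sqrt n}\Big).$$
Take $k=\lceil\sqrt n\rceil$, so that $\lfloor n/k\rfloor>\frac n{\sqrt n+1}-1>\sqrt n-2$. If $T\ge1$, then $1\le1+\frac{T-1}{\sqrt n}\le T$, and Theorems 2 and 3 give $\Sigma\ge\lfloor n/k\rfloor\log T\ge B$. If $T<1$ and $n\ge4$, then $B\le0$. This leaves only part (ii) with $n\in\{2,3\}$ and $T<1$, which is checked in Appendix C.

For (iii), apply Theorem 4 with $L-1\le n/\epsilon$ for indexing and $L\le2nw/\epsilon$ otherwise. $\blacksquare$

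### B.5 Results with $\mu$-Norm

*Proof of Theorem 5.* Let $F$ be the distribution function of $\mu$, and let $G(t)=\min\{x\in[0,1]:F(x)\ge t\}$. Continuity gives $F(G(t))=t$, so $G$ is strictly increasing. If $t$ is uniform then $G(t)\sim\mu$, and if $q\sim\mu$ then $F(q)$ is uniform. Applying these maps entrywise to $D$, we have
$$r_D(t)=r_{G(D)}(G(t)),\qquad r_D(q)=r_{F(D)}(F(q)).$$
The first identity always holds. The second holds unless $F(q)$ equals some $F(D_i)$, which has probability zero.

Hence a $\mu$-norm model for $G(D)$, queried at $G(t)$, is a 1-norm model for $D$. Likewise, a 1-norm model for $F(D)$, queried at $F(q)$, is a $\mu$-norm model for $D$. Both conversions preserve size and error. $\blacksquare$

## C Proof for Two or Three Records

Let $n\in\{2,3\}$ and $T<1$ in Corollary 1(ii). The hypothesis on $\epsilon$ gives $T\ge4^{-d}$ and $2\epsilon<4^{1-d}$. We have
$$B=(2-\sqrt n)\log\frac{\sqrt n}{\sqrt n-1+T},$$
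which is below $0.6\log4<2$ for all $d$, and below $0.6\log3<1$ for $d=1$.

Place $i\in\{0,1,2\}$ records at the origin and the rest at $(1,\dots,1)$. The cardinality functions for $i$ and $i'$ are at distance $|i-i'|2^{-d}$. For $d\ge2$, all three distances exceed $2\epsilon$, so three distinct models are needed and $\Sigma_c^1\ge2$. For $d=1$, the choices $i=0$ and $i=2$ need distinct models, so $\Sigma_c^1\ge1$. $\blacksquare$
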